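# A SHORT CONVERGENCE PROOF FOR A GRADIENT-FREE METHOD IN NONSMOOTH NONCONVEX MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the $O(K^{-1/2})$ Goldstein stationarity rate of the gradient-free method of Zhao, You and Chen for $m$ Lipschitz objectives on $\mathbb R^n$. As in their analysis, the objectives are bounded below, the reciprocal batch sizes are summable, and the stepsize is bounded. Our estimate holds for every $m$ and contains a term proportional to $\log m$. It implies the published inequality, with its constants, whenever $m\le 11^n$. Some restriction is unavoidable: we show that the published inequality is false for unrestricted $m$.

**Keywords.** Nonsmooth nonconvex multiobjective optimization, Gradient-free method, Goldstein stationarity, Convergence rate.

## 1. Introduction

A multiobjective optimization problem asks for a compromise among several competing functions $F_1,\dots,F_m$ on $\mathbb R^n$. When these functions are only Lipschitz, a natural goal is a point near which some convex combination of their gradients is small. The Goldstein measure $s(x)$, recalled in Section 2, quantifies this goal.

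For smooth objectives, steepest common descent moves against the shortest convex combination of the gradients [7]. Its mini-batch version is studied in [11, 4]. For Lipschitz objectives, Gebken and Peitz [8] use the subdifferential of Goldstein [9]. For one objective accessed through function values, Lin, Zheng and Jordan [10] obtain Goldstein stationarity from randomized smoothing [5, 6] and the two-point estimator analyzed in [13].

Zhao, You and Chen [14] combine these techniques in Algorithm 1 below. Their main result [14, Theorem 4.3] concerns $L$-Lipschitz objectives that are bounded below, and batch sizes with $\sum_k 1/N_k\le M$. It asserts that the output $x^R$ after $K$ iterations satisfies

$$
\mathbb E\,s(x^R)\le \frac1{\sqrt K}\left(\Big(81+\frac{161}{\eta}\Big)nL^2M+\frac{8\Delta}{\eta}\right)^{1/2}, \tag{1.1}
$$

where $\eta$ is the stepsize, $\delta$ is the smoothing radius, and $\Delta=\max_iF_i(x^0)-\min_i\inf F_i+\delta L$.

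This statement cannot be proved exactly as printed, for two reasons.

- It omits the stepsize bound $\eta\le 3\delta/(2(\delta+cL\sqrt n))$ imposed in the proof of [14, Theorem 4.2]. Here $cL\sqrt n/\delta$ is a Lipschitz constant of the smoothed gradients. Example 5.1 shows that a bound is needed.
- That proof averages the squared estimation errors with weights $\lambda^k$ and bounds the expectation by a single variance, although $\lambda^k$ depends on the same samples. Proposition 5.2 shows that (1.1) fails for large $m$, even with an admissible stepsize.

Under the stepsize bound of [14], we prove for every $m$ that

$$
\mathbb E\,s(x^R)^2\le\frac1K\left(\frac{8\Delta+20nL^2M}{\eta}+72L^2M\log m\right). \tag{1.2}
$$

This gives (1.1) whenever $72\log m\le(81+141/\eta)n$, and in particular whenever $m\le 11^n$. No smaller power of $\log m$ is possible in (1.2).

The argument of [14] imports a smoothing lemma, an inclusion theorem for the Goldstein subdifferential, and a variance bound based on concentration of measure on the sphere. We cite none of these in our proof, which rests on two observations. First, a symmetric difference is an integral along half of a great circle, and this bounds all its moments at once. Second, to compare the search direction with $s(x)$, it suffices to test it against one fixed vector, the shortest Goldstein subgradient.

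Several ingredients are known. The great-circle argument adapts the rotation method of Maurey and Pisier [12]; see [2] for spherical versions. Its second-moment case also follows from the spherical Poincaré inequality, as in [1, Lemma 7]. The exponential-moment computation is the usual one behind Bernstein's inequality and maximal inequalities [3, Chapter 2]. The descent step is that of [14]. The closest correct result we know is Chen's [4, Theorem 1] for smooth objectives. It compares the whole gradient matrices, and so multiplies the variance by a factor of order $m$. We have not found Lemma 4.1 or Proposition 5.2 in earlier work.

Section 2 fixes notation, and Section 3 proves the facts about smoothing. Section 4 proves the convergence theorem. Section 5 contains the counterexamples, which the proof does not use.

## 2. Preliminaries

We study the problem

$$
\min_{x\in\mathbb R^n}\ F(x):=(F_1(x),\dots,F_m(x)), \tag{2.1}
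$$

where each $F_i$ is $L$-Lipschitz for the Euclidean norm. Throughout, $L,\delta>0$ and logarithms are natural.

**Definition 2.1.** The Clarke subdifferential $\partial F_i(x)$ is the convex hull of all limits of gradients $\nabla F_i(y_j)$ with $y_j\to x$. The Goldstein subdifferential of $F$ and the associated stationarity measure are

$$
\partial_\delta F(x):=\operatorname{conv}\bigcup_{i=1}^m\ \bigcup_{\|y-x\|\le\delta}\partial F_i(y),
\qquad
s(x):=\min\{\|g\|:g\in\partial_\delta F(x)\}.
$$

Each $\partial F_i$ has a closed graph and takes values in the ball of radius $L$. Hence $\partial_\delta F(x)$ is compact, $s$ is lower semicontinuous, and $s\le L$. The set $\partial_\delta F(x)$ contains every gradient $\nabla F_i(y)$ that exists at a point with $\|y-x\|\le\delta$.

If $p$ is the shortest vector in a compact convex set $C$, then

$$
\langle z,p\rangle\ge\|p\|^2\qquad\text{for all }z\in C. \tag{2.2}
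$$

This follows by differentiating $\|p+t(z-p)\|^2$ at $t=0$.

## 3. Randomized Smoothing

Let $u$ be uniform in the unit ball of $\mathbb R^n$, and let $w$ be uniform on the unit sphere. Put $F_i^\delta(x):=\mathbb E\,F_i(x+\delta u)$. The first lemma is classical [5, 6], and we include its proof.

**Lemma 3.1.** *The function $F_i^\delta$ is differentiable, its gradient is $(L\sqrt n/\delta)$-Lipschitz, and*

$$
\nabla F_i^\delta(x)=\mathbb E\,\nabla F_i(x+\delta u)=\frac n\delta\,\mathbb E\,[F_i(x+\delta w)\,w]. \tag{3.1}
$$

*Proof.* A Lipschitz function is differentiable almost everywhere and has bounded difference quotients. Dominated convergence therefore gives differentiability and the first equality. The second equality is the divergence theorem on a ball of radius $\delta$, whose ratio of surface area to volume is $n/\delta$. For a unit vector $a$ we have $\mathbb E\langle w,a\rangle^2=1/n$, so

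$$
\langle\nabla F_i^\delta(x)-\nabla F_i^\delta(y),a\rangle\le\frac n\delta L\|x-y\|\,\mathbb E|\langle w,a\rangle|\le\frac{L\sqrt n}{\delta}\|x-y\|.\qquad\square
$$

Write $(2q-1)!!=1\cdot3\cdots(2q-1)$ for the moment of order $2q$ of a standard Gaussian variable.

**Lemma 3.2.** *Let $q\ge1$ be an integer.*

*(i) If $v$ is uniform on the unit sphere of an $\ell$-dimensional subspace and $a\in\mathbb R^n$, then $\mathbb E\langle a,v\rangle^{2q}\le(2q-1)!!\,(\|a\|^2/\ell)^q$.*

*(ii) If $h:\mathbb R^n\to\mathbb R$ is odd and $L$-Lipschitz, then $\mathbb E\,h(w)^{2q}\le(2q-1)!!\,(5L^2/n)^q$.*

*Proof.* (i) A standard Gaussian vector in the subspace can be written as $\rho v$, with $\rho\ge0$ independent of $v$. Since $\mathbb E\rho^{2q}\ge(\mathbb E\rho^2)^q=\ell^q$, we get

$$
\ell^q\,\mathbb E\langle a,v\rangle^{2q}\le\mathbb E\langle a,\rho v\rangle^{2q}\le(2q-1)!!\,\|a\|^{2q}.
$$

(ii) For $n=1$, use $|h(w)|\le L$. Let $n\ge2$. We may assume that $h$ is smooth, since convolution with an even mollifier preserves both hypotheses and approximates $h$ uniformly.

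Given $w$, choose $v$ uniformly on the unit sphere of $w^\perp$, and put $w_t=w\cos t+v\sin t$. For each $t$, the pair $(w_t,w_t')$ is a uniformly distributed orthonormal pair, so it has the law of $(w,v)$. As $h$ is odd,

$$
-2h(w)=h(w_\pi)-h(w_0)=\int_0^\pi\langle\nabla h(w_t),w_t'\rangle\,dt .
$$

Apply Jensen's inequality to the integral, and then (i) conditionally on $w$:

$$
\mathbb E\,h(w)^{2q}\le\Big(\frac\pi2\Big)^{2q}\mathbb E\langle\nabla h(w),v\rangle^{2q}\le(2q-1)!!\left(\frac{\pi^2L^2}{4(n-1)}\right)^q .
$$

Finally, $\pi^2/(4(n-1))\le\pi^2/(2n)\le5/n$. $\square$

## 4. Convergence Analysis

We restate the method of [14].

> **Algorithm 1.** Fix $x^0\in\mathbb R^n$, $\eta>0$, $K\ge1$ and batch sizes $N_k$. For $k=0,\dots,K-1$:
>
> 1. Draw $w_1^k,\dots,w_{N_k}^k$ uniformly from the unit sphere, independently of each other and of the past.
> 2. For $i=1,\dots,m$, set
> $$g_i^k=\frac{n}{2N_k\delta}\sum_{j=1}^{N_k}\big(F_i(x^k+\delta w_j^k)-F_i(x^k-\delta w_j^k)\big)w_j^k .$$
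> 3. Let $d_k=\sum_i\lambda_i^kg_i^k$ be the shortest vector in $\operatorname{conv}\{g_1^k,\dots,g_m^k\}$, and set $x^{k+1}=x^k-\eta d_k$.
>
> Return $x^R$, where $R$ is uniform on $\{0,\dots,K-1\}$ and independent of the samples.

Since $\|d_k\|\le nL$, all expectations below are finite. Let $\mathbb E_k$ denote expectation given $x^k$. For fixed $x^k$, the function

$$
h_i(y):=\frac{F_i(x^k+\delta y)-F_i(x^k-\delta y)}{2\delta}
$$

is odd and $L$-Lipschitz, and $g_i^k$ is the average of $N_k$ independent copies of $nh_i(w)w$. By (3.1), the symmetry of $w$, and Lemma 3.2(ii) with $q=1$,

$$
\mathbb E_k\,g_i^k=\nabla F_i^\delta(x^k),\qquad
\mathbb E_k\|g_i^k-\nabla F_i^\delta(x^k)\|^2\le\frac{n^2\,\mathbb E_k h_i(w)^2}{N_k}\le\frac{5nL^2}{N_k}. \tag{4.1}
$$

The next lemma says that the search direction is rarely short unless $x^k$ is nearly stationary.

**Lemma 4.1.** *For every $k$,*

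$$
s(x^k)^2\le2\,\mathbb E_k\|d_k\|^2+\frac{72L^2\log m}{N_k}.
$$

*Proof.* Let $p$ be the shortest vector in $\partial_\delta F(x^k)$, so that $\|p\|=s(x^k)\le L$. Put $X_i=nh_i(w)\langle w,p\rangle$. By (3.1) and (2.2),

$$
\mathbb E_kX_i=\mathbb E_k\langle\nabla F_i(x^k+\delta u),p\rangle\ge\|p\|^2 .
$$

For $q\ge2$, the Cauchy–Schwarz inequality and Lemma 3.2 give

$$
\mathbb E_k|X_i|^q\le(2q-1)!!\,\big(\sqrt5\,L\|p\|\big)^q\le\tfrac38\,q!\,\big(\tfrac92L\|p\|\big)^q,
$$

because $(2q-1)!!/(2^qq!)=\frac12\cdot\frac34\cdots\frac{2q-1}{2q}\le\frac38$. Take $\theta=1/(36L^2)$ and expand the exponential. Since $\|p\|\le L$, the geometric series below has ratio at most $1/8$, and

$$
\mathbb E_ke^{-\theta X_i}\le1-\theta\|p\|^2+\frac38\sum_{q\ge2}\Big(\frac{\|p\|}{8L}\Big)^q
\le1-\theta\|p\|^2+\frac{3\|p\|^2}{448L^2}\le e^{-3\theta\|p\|^2/4}.
$$

Now $N_k\langle g_i^k,p\rangle$ is a sum of $N_k$ independent copies of $X_i$. Moreover, $\langle d_k,p\rangle\ge\min_i\langle g_i^k,p\rangle$, whatever the weights $\lambda^k$ are. Jensen's inequality therefore yields

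$$
e^{-\theta N_k\mathbb E_k\langle d_k,p\rangle}\le\sum_{i=1}^m\mathbb E_ke^{-\theta N_k\langle g_i^k,p\rangle}\le m\,e^{-3\theta N_k\|p\|^2/4}.
$$

Taking logarithms and using Young's inequality, we obtain

$$
\frac34\|p\|^2-\frac{36L^2\log m}{N_k}\le\mathbb E_k\langle d_k,p\rangle\le\mathbb E_k\|d_k\|^2+\frac14\|p\|^2 ,
$$

which rearranges to the claim. $\square$

We can now prove the main theorem. It needs a lower bound for only one objective.

**Theorem 4.2.** *Let $F_1,\dots,F_m$ be $L$-Lipschitz, let $F_1$ be bounded below, and let $\sum_{k<K}1/N_k\le M$. Let $\beta$ be any Lipschitz constant of $\nabla F_1^\delta$, for example $L\sqrt n/\delta$, and suppose that*

$$
0<\eta\le\frac{3}{2(1+\beta)}. \tag{4.2}
$$

*Then, with $\Delta_1=F_1(x^0)-\inf F_1+\delta L$,*

$$
\mathbb E\,s(x^R)^2\le\frac1K\left(\frac{8\Delta_1+20nL^2M}{\eta}+72L^2M\log m\right).
$$

*Proof.* Put $f=F_1^\delta$ and $e_k=g_1^k-\nabla f(x^k)$. By (2.2), $\langle g_1^k,d_k\rangle\ge\|d_k\|^2$. Also $\eta\langle e_k,d_k\rangle\le\frac12\|e_k\|^2+\frac12\eta^2\|d_k\|^2$. Since $\nabla f$ is $\beta$-Lipschitz and (4.2) holds,

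$$
\begin{aligned}
f(x^{k+1})-f(x^k)&\le-\eta\langle g_1^k,d_k\rangle+\eta\langle e_k,d_k\rangle+\frac{\beta\eta^2}2\|d_k\|^2\\
&\le\frac12\|e_k\|^2-\frac\eta4\|d_k\|^2 .
\end{aligned}
$$

We have $f(x^0)\le F_1(x^0)+\delta L$ and $f\ge\inf F_1$. Taking expectations, summing over $k$ and using (4.1) gives

$$
\sum_{k<K}\mathbb E\|d_k\|^2\le\frac{4\Delta_1+10nL^2M}{\eta}.
$$

Since $K\,\mathbb E\,s(x^R)^2=\sum_{k<K}\mathbb E\,s(x^k)^2$, Lemma 4.1 finishes the proof. $\square$

For $\beta=cL\sqrt n/\delta$, condition (4.2) is exactly the stepsize bound used in [14]. As $\Delta_1\le\Delta$, the theorem implies (1.2).

**Corollary 4.3.** *Assume the hypotheses of Theorem 4.2, with every $F_i$ bounded below. Then (1.1) holds whenever $72\log m\le(81+141/\eta)n$. In particular, it holds whenever $m\le11^n$.*

*Proof.* The first claim follows from (1.2) and $(\mathbb E\,s(x^R))^2\le\mathbb E\,s(x^R)^2$. For the second, (4.2) gives $\eta\le3/2$, so $81+141/\eta\ge175>72\log11$. $\square$

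**Remark 4.4.** For $m\le17$, inequality (1.1) needs only the case $q=1$ of Lemma 3.2, and Lemma 4.1 can be skipped. By (3.1), each $\nabla F_i^\delta(x^k)$ is an average of points of the compact convex set $\partial_\delta F(x^k)$, so it lies in that set. Hence

$$
s(x^k)^2\le\Big\|\sum_i\lambda_i^k\nabla F_i^\delta(x^k)\Big\|^2\le2\|d_k\|^2+2\sum_i\|g_i^k-\nabla F_i^\delta(x^k)\|^2 .
$$

By (4.1), Theorem 4.2 then holds with $10mn$ in place of $72\log m$, and $10m\le175$ suffices for (1.1). This is the direct repair of [14], in the manner of [4].

## 5. Counterexamples

We first show that the stepsize must be restricted.

**Example 5.1.** Take $n=m=1$, $F_1(x)=|x|$, $\eta>2\delta$ and $x^0=\eta/2$. For any batch sizes, the iterates alternate between $\eta/2$ and $-\eta/2$. Thus $s(x^R)=1$ for all $K$, whereas the right side of (1.1) tends to zero.

The second example shows that, with enough objectives, the method can stall at a nonstationary point for any stepsize.

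**Proposition 5.2.** *Fix $n\ge9$, $\eta>0$, $\delta=1$, $L=2$ and $x^0=0$. For every $K\ge1$ there are batch sizes with $\sum_{k\ge0}1/N_k\le2$, and $m\le(2\cdot12^{n-2}K^3)^K$ objectives that are $L$-Lipschitz and bounded below with $\Delta\le4$, such that*

$$
K\,\big(\mathbb E\,s(x^R)\big)^2\ge\tfrac1{128}\,K^{1-6/(n-2)} .
$$

*Proof.* Take $N_k=K$ for $k<K$, and $N_k=2^k$ otherwise. Define $r$ by $(4r)^{n-2}=1/(2K^3)$, and let $Px=(x_3,\dots,x_n)$. Let $B$ be the unit ball of $\mathbb R^{n-2}$. A maximal $r$-separated set $Q\subset B$ comes within distance $r$ of every point of $B$, and comparing volumes gives $|Q|\le(3/r)^{n-2}$.

Use one objective for each $a=(a_1,\dots,a_K)\in Q^K$:

$$
F_a(x)=r\max\{x_1,-2\}+\min_l\|Px-a_l\| .
$$

These functions are $2$-Lipschitz, with $F_a\ge-1$ and $F_a(0)\le1$. This gives the bounds on $m$ and $\Delta$. Every vector in $\partial_\delta F(0)$ has first coordinate $r$, so $s(0)\ge r$.

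The projection of $w$ onto $\ell<n$ coordinates has density proportional to $(1-\|y\|^2)^{(n-\ell-2)/2}$. In particular, $Pw$ is uniform in $B$. Call a batch $w_1,\dots,w_K$ *separated* if the $2K$ points $\pm Pw_j$ are at mutual distances greater than $4r$. This amounts to $K^2$ conditions, each of which fails with probability at most $(4r)^{n-2}$. Hence all $K$ batches are separated with probability at least $1/2$.

Suppose that $x^k=0$ and that the $k$-th batch is separated. Choose $z_j\in\{w_j^k,-w_j^k\}$ with $\langle z_j,d_k\rangle\le0$, and then $a_j\in Q$ with $\|a_j+Pz_j\|\le r$. Separation gives $\|Pz_j-a_l\|\ge3r$ for all $j$ and $l$. Therefore

$$
F_a(z_j)-F_a(-z_j)\ge-2r+3r-r=0 .
$$

Changing the sign of a sample does not change the estimator, so (2.2) gives

$$
\|d_k\|^2\le\langle g_a^k,d_k\rangle=\frac n{2K}\sum_{j=1}^K\big(F_a(z_j)-F_a(-z_j)\big)\langle z_j,d_k\rangle\le0 .
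$$

Thus $x^{k+1}=0$. With probability at least $1/2$ the method never moves, and so $\mathbb E\,s(x^R)\ge r/2$. Substituting the value of $r$ proves the claim. $\square$

For these problems, (1.1) would bound $K(\mathbb E\,s(x^R))^2$ independently of $K$. It therefore fails for large $K$.

In addition, $\log m=O(K\log K)$ for fixed $n$. Given $0\le\gamma<1$, choose $n$ with $1-6/(n-2)>\gamma$. The proposition then shows that $\log m$ in (1.2) cannot be replaced by $C(\log m)^\gamma$, even if $C$ depends on $n$, $L$, $\delta$, $\eta$ and $M$.

## 6. Conclusion

Under the stepsize bound (4.2), the rate of Algorithm 1 follows from one great-circle integral, one exponential moment and one descent inequality. The resulting estimate holds for any number of objectives and recovers the inequality of [14] for $m\le11^n$. Without a restriction on $m$ that inequality is false. We have not determined the exact range of $m$ in which its particular constants remain valid.
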